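# Sharp Reconstruction Thresholds for Semi-Supervised Learning With Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Meir (2019) showed that an autoencoder with reconstruction error $\tau$ removes the input dimension from semi-supervised learning bounds when the clusters are more than $2\tau$ apart. We determine how much separation is really needed. For clusters that are $\eta$ apart and connected at scale $\rho$, there are two sharp thresholds. If $\eta^2<2\tau^2$, every learner needs exponentially many samples in the input dimension. If $2\tau^2<\eta^2<2\tau^2+\rho^2$, learning is dimension-free, but unlabeled data do not improve the minimax rate unless there are exponentially many of them. If $\eta^2>2\tau^2+\rho^2$, single linkage attains the clairvoyant label complexity with a dimension-free unlabeled sample. We find the exact order at which the label complexity diverges at the first threshold. For the entry-wise margin loss, we show that this threshold is the Johnson bound of list decoding.

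## 1 Introduction

An autoencoder (AE) $f=dec\circ enc$ describes an input in $\mathbb R^N$ by a code of dimension $k\ll N$. If the reconstruction is accurate, one expects the cost of learning to depend on $k$ rather than $N$. Epstein and Meir (2019) made this precise for semi-supervised learning (SSL). When the reconstruction error is at most $\tau$ and the decoder is $C$-Lipschitz, clusters at distance $\eta$ have codes at distance at least $(\eta-2\tau)/C$, so a learner can work with the codes. This requires $\eta>2\tau$, a condition that failed in their own experiments.

We ask how accurate an AE must be before it guarantees anything to any learner. The factor $2$ is a unique-decoding condition: it ensures that a code determines its cluster. It turns out to be enough that each code is compatible with a short list of clusters. For $K$ clusters, each connected at scale $\rho$, the answer is as follows. Here $n$ and $m$ are the labeled and unlabeled sample sizes, and all inputs are reconstructed within $\tau$.

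| Cluster-margin | Minimax error |
|---|---|
| $\eta^2<2\tau^2$ | $1/2-o(1)$, unless $m+n\ge e^{\Omega(N)}$ |
| $2\tau^2<\eta^2<2\tau^2+\rho^2$ | $\Theta(\min\{1,C^k/n\})$ for $C\ge\rho$, unless $m+n\ge e^{\Omega(N)}$ |
| $\eta^2>2\tau^2+\rho^2$ | at most $K/(en)+O(1/m)$, uniformly in $N$ |

The lower bounds hold even when the learner is given the AE. The upper bounds are attained by a learner that never sees it.

Sections 2 and 3 cover earlier work and definitions. Section 4 bounds the error of single linkage in a general metric space. Section 5 counts the separated points that an AE can reconstruct. Section 6 derives the thresholds for the $L_2$ loss and for the margin loss.

Our contributions are the following. *(i)* We locate both thresholds, with exponential lower bounds. *(ii)* We show that at $\eta^2=(2+\delta)\tau^2$ the worst-case label complexity has exact order $\delta^{-3/2}$, $\delta^{-2}\log(2/\delta)$ or $\delta^{-k}$, for $k=1$, $k=2$ or $k\ge3$. *(iii)* For binary inputs with margin loss $r$, we show that the first threshold is $\eta^2/N=2r(1-r)$, whatever the loss margin $\gamma$.

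## 2 Related Work

Rigollet (2007) and Singh, Nowak and Zhu (2008) analyzed SSL under the cluster assumption, with unlabeled sample sizes exponential in the dimension. Epstein and Meir (2019), the work closest to ours, apply the latter analysis to the code of an AE. They give no lower bounds.

Arias-Castro (2009) and Balakrishnan et al. (2013) study linkage methods for data near a low-dimensional set, and Khoury and Hadfield-Menell (2018) study nearest neighbors there. Their dimension-free guarantees require the noise to be small relative to the separation or the connection radius. Arias-Castro notes that the ambient dimension returns when the noise is larger. We find the exact point at which this happens for worst-case residuals. For independent high-dimensional noise, an offset of $2\tau^2$ in squared distances is familiar (El Karoui, 2010). Our residuals are arbitrary.

We measure connectivity by expansion, following Balcan, Blum and Yang (2004) and Wei et al. (2021). The finite-sample bounds of Wei et al. are small when a network of controlled complexity separates the classes with a large margin. We assume nothing about a classifier.

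Several of our tools are borrowed. The constants $\sqrt2$ and $2r(1-r)$ come from the bounds of Rankin (1955) and Johnson (1962) for a single ball. Bounding supervised error by a packing number is standard (see Gottlieb, Kontorovich and Nisnevitch, 2014). Comatchings appear in Fabiański et al. (2019), and the passage from vertex expansion to matchings appears in Ghaffari and Newport (2016). Lemma 4 adapts the Fourier proof, by Bobkov and Ledoux (2021), of the matching theorem of Ajtai, Komlós and Tusnády (1984).

## 3 Background

### 3.1 Autoencoders and the Cluster-Margin

An AE consists of a measurable map $enc:\mathbb R^N\to[0,1]^k$ and a $C$-Lipschitz map $dec:[0,1]^k\to\mathbb R^N$. Its *good set* is
$$G=\{x:\|f(x)-x\|\le\tau\},$$
and $\beta$ bounds the probability of falling outside $G$. In the notation of Epstein and Meir, $k=N_b$ and $\tau=\mu(f)+\epsilon$.

Their condition $\eta>2\tau$ is necessary for learners that see only the code, since the zero AE merges the two points $\pm\tau e_1$. We allow learners to see the input.

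We will use Kirszbraun's theorem: a $C$-Lipschitz map from a subset of one Euclidean space into another extends to a $C$-Lipschitz map on the whole space.

### 3.2 Semi-Supervised Learning With Expanding Clusters

Singh et al. take clusters to be connected sets with densities bounded below. A density bound does not have a dimension-free meaning, so we replace it by expansion. Let $(\mathcal X,d)$ be a separable metric space, $\rho>0$ and $0<\phi\le1$.

**Definition 1.** A distribution $V$ is *$(\rho,\phi)$-expanding* if all Borel sets $A,B$ with $d(A,B)\ge\rho$ satisfy
$$V(\mathcal X\setminus(A\cup B))\ge\phi\min\{V(A),V(B)\}.$$
A distribution $\mathcal D$ satisfies the *clustering assumption* if it is a mixture of at most $K$ such distributions whose supports $S_j$ are at least $\eta$ apart, and the label in $\{0,1\}$ is constant on each $S_j$.

The error of a learner is its probability of misclassifying a fresh point, given $m$ unlabeled and $n\ge1$ labeled samples. A clairvoyant learner, which knows the sets $S_j$, errs only on clusters containing no label. Since $p(1-p)^n\le1/(en)$, its error is at most $K/(en)$.

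We write $\mathcal R(m,n)$ for the minimax error over all problems satisfying the clustering assumption and all AEs with $\mathcal D(\mathcal X\setminus G)\le\beta$. The learner is given the AE and all parameters. Throughout, $K\ge2$.

## 4 Error Bounds for Single Linkage

To classify $x$, *single linkage* forms a graph on $x$ and all the samples, joining points at distance less than $\eta$. It returns any label found in the component of $x$, and $0$ if there is none. No edge joins two clusters, so it can err only in the second case.

For a Borel set $G$, let $P$ be the largest number of points of $G$ that are pairwise at least $\eta$ apart. Let $Q$, the *comatching number*, be the largest length of a list of pairs $(x_i,y_i)\in G^2$ with
$$d(x_i,y_i)<\rho,\qquad d(x_i,y_l)\ge\eta\quad(i\ne l).$$
Taking $x_i=y_i$ shows that $P\le Q$.

**Theorem 2.** *Let $\mathcal D$ satisfy the clustering assumption, and let $\mathcal D(\mathcal X\setminus G)\le\beta$. The error of single linkage is at most $\beta+P/(n+1)$. For $m\ge2$, it is also at most*
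$$\frac K{en}+\frac{4\beta}\phi+\frac{228\,Q}{\phi m}.\tag1$$

The sample need not be dense at scale $\rho$. It may contain no two points that close.

### 4.1 Proof of Theorem 2

Among $n+1$ independent points, those that lie in $G$ and have no neighbor in $G$ are pairwise $\eta$ apart. There are at most $P$ of them, so exchangeability gives the first bound.

For (1), take two disjoint sets $U,U'$ of $m'=\lfloor m/2\rfloor$ unlabeled samples each. The proof has three steps. We use $U$ to divide each cluster into few cells, show that $U'$ crosses every large cut between cells, and conclude that one component covers most of the cluster.

*Step 1: cells.* Let $H$ be the set of points of $G$ adjacent to $U\cap G$, and put $b_j=\mathcal D(S_j\setminus H)$. By the argument above,
$$\mathbb E\sum_jb_j\le\beta+Q/m'.\tag2$$
Let $Q_j$ be the comatching number of $G\cap S_j$. Lists from different clusters can be concatenated, so $\sum_jQ_j\le Q$.

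Condition on $U$ and fix $j$. The graph on $U\cap G\cap S_j$ has at most $Q_j$ components. Partition $H\cap S_j$ into cells by assigning each point to the first component adjacent to it. A *cut* $(A,B)$ divides $H\cap S_j$ into two unions of cells, possibly empty. Its *size* is $\min\{\mathcal D(A),\mathcal D(B)\}$. It *survives* if no point of $U'\cap A$ is adjacent to a point of $U'\cap B$. Let $\varepsilon_j$ be the largest size of a surviving cut.

*Step 2: large cuts do not survive.* Fix a cut of size $\varepsilon$. We first construct a measure $\pi$ on $\{(x,y):d(x,y)<\rho\}$ whose marginals satisfy $\pi_1\le\mathcal D|_A$ and $\pi_2\le\mathcal D|_B$, and whose mass $\kappa$ satisfies
$$3\kappa\ge\phi\varepsilon-b_j.\tag3$$

Write the open set $\{d<\rho\}$ as a countable union of open rectangles $O_l\times O_l'$. Start with $\mathcal D|_A$ and $\mathcal D|_B$. At step $l$, remove equal masses, as large as possible, from the first measure on $O_l$ and from the second on $O_l'$. Add a coupling of the removed parts to $\pi$.

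In the limit, for every $l$, either the first remainder vanishes on $O_l$ or the second vanishes on $O_l'$. Their supports are therefore at least $\rho$ apart. Intersecting these supports with $A$ and $B$ gives sets of measure at least $\mathcal D(A)-\kappa$ and $\mathcal D(B)-\kappa$. Expansion yields $b_j+2\kappa\ge\phi(\varepsilon-\kappa)$, which implies (3).

Each point of $U'$ can now be generated as follows. With probability $2\kappa$, draw a pair $(x,y)$ from $\pi/\kappa$ and keep one of its ends according to a fair coin. Otherwise, draw from the normalization of $\mathcal D-\pi_1-\pi_2$.

Let $Z\sim\mathrm{Bin}(m',2\kappa)$ be the number of pairs drawn. Any $Q_j+1$ of them include two with $d(x_i,y_l)<\eta$. Before tossing the coins, we can thus select at least $(Z-Q_j)/2$ disjoint couples of pairs with this property. Each couple independently keeps both $x_i$ and $y_l$ with probability $1/4$. Hence the cut survives with probability at most
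$$\mathbb E(3/4)^{(Z-Q_j)/2}=(4/3)^{Q_j/2}\big(1-(2-\sqrt3)\kappa\big)^{m'}\le(4/3)^{Q_j/2}e^{-\kappa m'/4}.$$
There are at most $2^{Q_j}$ cuts, and $2\sqrt{4/3}<e$. By (3), for $u>0$,
$$\Pr(\phi\varepsilon_j-b_j>u\mid U)\le e^{Q_j-um'/12}.$$
Integrating, and noting that $\varepsilon_j=0$ when $Q_j=0$, we get
$$\phi\,\mathbb E[\varepsilon_j\mid U]\le b_j+24Q_j/m'.\tag4$$

*Step 3: one large component.* Group the cells according to the components of the graph on $U\cup U'$. Every cut between groups survives. Let $w=\mathcal D(H\cap S_j)$, and let $w_1$ be the mass of the heaviest group.

If $w_1\ge w/2$, then $w-w_1\le\varepsilon_j$. Otherwise some union of groups has mass in $[w/3,2w/3]$, so $w\le3\varepsilon_j$. In both cases, the part of $S_j$ outside the heaviest group has mass at most $b_j+3\varepsilon_j$.

One labeled point in the heaviest group makes the prediction correct on all of it. The expected error on that group is thus at most $w_1(1-w_1)^n\le1/(en)$. Summing over $j$ and using (2) and (4) bounds the total error by
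$$\frac K{en}+\frac{4\beta}\phi+\frac{76Q}{\phi m'}.$$
Since $m'\ge m/3$, this proves (1). ∎

## 5 Packing Bounds for Autoencoders

Let $P_k(\eta)$ be the largest number of points that are pairwise at least $\eta$ apart and lie within $\tau$ of the range of a $C$-Lipschitz decoder on $[0,1]^k$. The maximum is over all such decoders and all $N$. Clearly $P_k$ is nonincreasing in $\eta$. In this section, $\lesssim$ and $\asymp$ hide constants depending only on $k$.

**Theorem 3.** *If $\eta^2=(2+\delta)\tau^2$ with $0<\delta\le1$, then*
$$P_k(\eta)\asymp\frac1\delta+\Big(\frac C\tau\Big)^k\Psi_k(\delta),\qquad
\Psi_k(\delta)=\begin{cases}\delta^{-3/2}&k=1,\\ \delta^{-2}\log(2/\delta)&k=2,\\ \delta^{-k}&k\ge3.\end{cases}$$

Covering the code space and applying Rankin's bound in each piece gives only $\delta^{-k-1}$, which is not sharp for any $k$. In the proof we rescale so that $\tau=1$.

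### 5.1 Proof of the Upper Bound

For $0<y\le5$, let $\omega(y)$ equal $\sqrt y$, $\sqrt{y\log(20/y)}$ or $y^{1/k}$, for $k=1$, $k=2$ or $k\ge3$. The ratio $y/\omega(y)$ is increasing, and it is at most $1$ for $y\le1$. We write $\mathbb E_i$ for the average over $i=1,\dots,t$.

**Lemma 4.** *Let $g:[0,1]^k\to\mathbb R^N$ be $a$-Lipschitz, and let $z_i\in[0,1]^k$. Suppose that $w_i\in\mathbb R^N$ satisfy $\mathbb E_iw_i=0$, $\mathbb E_i\|w_i\|^2\le4$, and*
$$\|\mathbb E_i\chi_iw_i\|^2\le4y\quad\text{for all }\chi\in[-1,1]^t.$$
*Then $\mathbb E_i\langle w_i,g(z_i)\rangle\lesssim a\,\omega(y)$.*

*Proof.* Extend $g$ by reflections to an $a$-Lipschitz function of period $2$ in each coordinate. By Parseval's identity, its Fourier coefficients satisfy
$$\pi^2\sum_{\nu\in\mathbb Z^k}|\nu|^2\|\hat g(\nu)\|^2\le ka^2.$$
Let $g_s$ be its convolution with $\mathcal N(0,s^2I)$, for $0<s\le1$. Then $\|g-g_s\|\le as\sqrt k$ everywhere.

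Expand $g_s$ in a Fourier series. The constant term contributes nothing, since $\mathbb E_iw_i=0$. For the other terms, apply the hypothesis to $\chi_i=\cos(\pi\nu\cdot z_i)$ and $\chi_i=\sin(\pi\nu\cdot z_i)$. By Cauchy–Schwarz,
$$\mathbb E_i\langle w_i,g(z_i)\rangle\le2as\sqrt k+\sqrt{8y}\sum_{\nu\ne0}\|\hat g(\nu)\|e^{-\pi^2s^2|\nu|^2/2}\lesssim as+a\sqrt y\Big(\sum_{\nu\ne0}\frac{e^{-\pi^2s^2|\nu|^2}}{|\nu|^2}\Big)^{1/2}.$$
The last sum is $\lesssim1$, $\log(2/s)$ or $s^{2-k}$ in the three cases. Take $s=(y/5)^{1/k}$. ∎

Let $a=c_k\delta/\omega(\delta)$, where $c_k\le1/\sqrt k$ is a small constant. We claim that an $a$-Lipschitz decoder $g$ admits fewer than $6/\delta$ separated points.

Suppose instead that $t\ge6/\delta$ points $x_i=g(z_i)+u_i$, with $\|u_i\|\le1$, have squared distances at least $2+\delta$. Write
$$\tfrac12\|x_i-x_l\|^2=(1+\delta/2)\mathbf 1(i\ne l)+A_{il},\qquad A_{il}\ge0.$$
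Let $\bar A$ be the mean of all $t^2$ entries. Put $y=\delta+\bar A$, $w_i=x_i-\mathbb E_lx_l$ and $v=\mathbb E_i\|w_i\|^2$. All the points lie within $2$ of $g(0)$, so $v\le4$. Moreover,
$$v=(1+\delta/2)(1-1/t)+\bar A\ge1+y/4,\tag5$$
and $\bar A\le v$ gives $y\le5$.

Given $\chi\in[-1,1]^t$, subtract its mean to obtain $\tilde\chi$. Then $|\tilde\chi_i|\le2$ and $\mathbb E_i\tilde\chi_i^2\le1$, so
$$\|\mathbb E_i\chi_iw_i\|^2=-\tfrac12\,\mathbb E_i\mathbb E_l\,\tilde\chi_i\tilde\chi_l\|x_i-x_l\|^2\le\frac{1+\delta/2}t+4\bar A\le4y.$$
Thus Lemma 4 applies.

The variance of $u_i=x_i-g(z_i)$ is at most $1$, so $v-1\le2\,\mathbb E_i\langle w_i,g(z_i)\rangle$. With (5) and Lemma 4, this gives $y\lesssim a\,\omega(y)$. Hence $a\gtrsim y/\omega(y)\ge\delta/\omega(\delta)$, a contradiction for small $c_k$. This proves the claim.

Finally, divide $[0,1]^k$ into $\lceil C/a\rceil^k$ equal cubes. On each one, rescaled to unit size, a $C$-Lipschitz decoder is $a$-Lipschitz. Therefore
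$$P_k(\eta)\le\frac6\delta\lceil C/a\rceil^k\lesssim\frac1\delta+C^k\Psi_k(\delta).\qquad∎$$

### 5.2 Proof of the Lower Bound

If $\delta>3^{-k}$, decode a grid of spacing $\sqrt2/C$ to orthonormal vectors $e_i$, extend by Kirszbraun's theorem, and take the points $2e_i$. This gives $P_k(\eta)\gtrsim1+C^k$, as required.

Now let $\delta\le3^{-k}$, $q=\lfloor(2/\delta)^{1/k}\rfloor\ge3$ and $t=q^k$. Then $t\asymp1/\delta$ and $t\le2/\delta$. Index the coordinates of $\mathbb R^t$ by the torus $\mathbb Z_q^k$. The unit vectors
$$u_z=\frac{e_z-\mathbf 1/t}{\sqrt{1-1/t}}$$
have squared distances $2/(1-1/t)\ge2+\delta$. The zero decoder already shows that $P_k(\eta)\ge t$.

To obtain many copies of this simplex, we let the decoder push its vertices outward, using the Green's function of the torus. Let $\Lambda$ be the graph Laplacian, $\Gamma$ its pseudoinverse, and $\Gamma_0$ the common diagonal entry of $\Gamma$. The eigenvalue of $\Lambda$ at frequency $\nu\in\{0,\dots,q-1\}^k$ is at most $4\pi^2|\nu|^2/q^2$. Hence
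$$\Gamma_0\gtrsim q^{2-k}\sum_{\nu\ne0}|\nu|^{-2}\gtrsim\begin{cases}q&k=1,\\ \log q&k=2,\\ 1&k\ge3.\end{cases}\tag6$$

Set $g_z=\delta\,\Gamma e_z/\Gamma_0$ and $x_z=g_z+u_z$. Since $\Gamma$ is positive semidefinite, $\langle g_z-g_{z'},u_z-u_{z'}\rangle\ge0$, so the $x_z$ are still $\eta$ apart. Since $\Gamma\mathbf 1=0$, we have $\langle g_z,u_z\rangle\ge\delta$, so $\|x_z\|^2\ge1+2\delta$. Copies of this configuration in orthogonal subspaces are therefore also $\eta$ apart.

It remains to assign codes. Summing over the $kt$ edges of the torus,
$$\sum_{z\sim z'}\|\Gamma(e_z-e_{z'})\|^2=\operatorname{tr}(\Gamma\Lambda\Gamma)=t\Gamma_0.$$
By symmetry, neighbors satisfy $\|g_z-g_{z'}\|=\theta$, where $\theta=\delta/\sqrt{k\Gamma_0}$. As $\sum_zg_z=0$, we also have $\|g_z\|\le kq\theta$.

Index the copies by $b\in\{0,\dots,J-1\}^k$, where $J=\lfloor C/(4kq\theta)\rfloor$. Assign to vertex $z\in\{0,\dots,q-1\}^k$ of copy $b$ the lattice point $z+2qb$. Different copies are at least $q$ apart in the lattice, so the map from lattice points to the vectors $g_z$ is $2k\theta$-Lipschitz.

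Scale the lattice by $2k\theta/C$. The codes now lie in $[0,1]^k$, the map is $C$-Lipschitz, and Kirszbraun's theorem extends it to a decoder. If $J\ge1$, we obtain $(qJ)^k\gtrsim(C/\theta)^k$ points. If $J=0$, then $t\gtrsim(C/\theta)^k$ already. By (6), $\theta^{-k}\gtrsim\Psi_k(\delta)$. ∎

## 6 Thresholds for Semi-Supervised Learning

We can now state the main result.

**Theorem 5.** *Fix $\tau,\eta,\rho,C>0$, and fix $k,K,\phi,\beta$. Let $T=(\lfloor C/\rho\rfloor+1)^k$. The following upper bounds hold in every dimension $N$.*

*(a) If $\eta^2>2\tau^2$, then $P_k(\eta)<\infty$ and $\mathcal R(m,n)\le\beta+P_k(\eta)/(n+1)$ for all $m\ge0$.*

*(b) If $\eta^2>2\tau^2+\rho^2$ and $m\ge2$, then*
$$\mathcal R(m,n)\le\frac K{en}+\frac{4\beta}\phi+\frac{228\,P_{2k}\big(\sqrt{\eta^2-\rho^2}\big)}{\phi m}.$$

*Conversely, there is $c=c(\tau,\eta,\rho)>0$ such that the following hold for all large $N$, whenever $m+n+1\le e^{cN}$.*

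*(c) If $\eta^2<2\tau^2$, then $\mathcal R(m,n)\ge\frac12-2e^{-cN}$.*

*(d) If $\eta^2<2\tau^2+\rho^2$, then $\mathcal R(m,n)\ge\dfrac{T-1}{2e(n+T)}-2e^{-cN}$.*

*The lower bounds use at most two clusters, $\phi=1$ and $\beta=0$.*

Between the thresholds, for $\beta=0$ and $C\ge\rho$, parts (a) and (d) match in both $C$ and $n$. Error $\varepsilon$ then costs order $C^k/\varepsilon$ labels, with or without a subexponential unlabeled sample. Above the second threshold it costs $O(K/\varepsilon)$ labels. By Theorem 3, the unlabeled sample needed is polynomial in the inverse distance to that threshold, for fixed $k$.

### 6.1 Proof of Theorem 5

Part (a) follows from Theorems 2 and 3.

For (b), take a comatching $(x_i,y_i)$ in $G$, and consider its midpoints. For $i\ne l$,
$$\begin{aligned}
\Big\|\frac{x_i+y_i}2-\frac{x_l+y_l}2\Big\|^2&\ge\langle x_i-x_l,y_i-y_l\rangle\\
&=\tfrac12\big(\|x_i-y_l\|^2+\|x_l-y_i\|^2-\|x_i-y_i\|^2-\|x_l-y_l\|^2\big)\ge\eta^2-\rho^2.
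\end{aligned}$$
The midpoints lie within $\tau$ of the range of $(z,z')\mapsto(dec(z)+dec(z'))/2$, which is $C$-Lipschitz on $[0,1]^{2k}$. Hence $Q\le P_{2k}(\sqrt{\eta^2-\rho^2})$, and Theorem 2 applies.

For the lower bounds, we construct two separated, expanding clusters whose samples look like pure noise. Let $h$ be the normalized Hamming distance on $\{0,1\}^N$.

**Lemma 6.** *Let $0<p\le1/2$ and $0<\xi<1$. There is $c=c(\xi)>0$ such that, for large $N$, some random pair of distributions $V_0,V_1$ on $\{0,1\}^N$ has the following properties.*

1. *Both are always $(\xi,1)$-expanding for $h$.*
2. *With probability at least $1-e^{-cN}$, both supports lie within $p+\xi$ of the origin and are at least $2p(1-p)-\xi$ apart.*
3. *Fix $t\le e^{cN}$ and $j_1,\dots,j_t\in\{0,1\}$. Draw $(V_0,V_1)$, and then draw $v_i\sim V_{j_i}$ independently. The law of $(v_1,\dots,v_t)$ is within $e^{-cN}$, in total variation, of that of $tN$ independent Bernoulli$(p)$ bits.*

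*Proof.* Choose an integer $s$ so large that $\ell=\xi s/2\ge2+\sqrt{2s}$. Put $c=\xi^2/(10s)$ and $q=\lceil e^{4cN}\rceil$. Divide the coordinates into $s$ blocks, of sizes between $N/(2s)$ and $2N/s$.

For each $j\in\{0,1\}$ and each block, draw a dictionary of $q$ words with independent Bernoulli$(p)$ bits. A sample from $V_j$ is obtained by choosing a uniform $w\in[q]^s$ and concatenating the corresponding words.

For property 1, take two sets at $h$-distance at least $\xi$. Their preimages $A,B\subset[q]^s$ differ in at least $\ell$ symbols, and we may assume that both are nonempty. Let $W$ be the complement of $A\cup B$. Let $F(w)$ be $(\operatorname{dist}(w,A)-1)/(\ell-2)$, clipped to $[0,1]$, where dist counts differing symbols.

Then $F=0$ on $A$ and $F=1$ on $B$. Resampling one symbol changes $F$ by at most $1/(\ell-2)$, and does not change it when $w\notin W$. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. Thus
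$$\Pr(A)\Pr(B)\le\operatorname{Var}F\le\frac{s\Pr(W)}{2(\ell-2)^2}\le\frac{\Pr(W)}4.$$
If $\Pr(W)<\min\{\Pr(A),\Pr(B)\}$, the larger of $\Pr(A)$ and $\Pr(B)$ exceeds $1/3$, contradicting this inequality.

For property 2, apply Hoeffding's inequality to the weight of each word, and to the distance between each pair of words in the same block of opposite clusters. The failure probability is at most $3sq^2e^{-\xi^2N/s}\le e^{-cN}$.

For property 3, no two samples choose the same symbol in the same block, except with probability at most $st^2/q\le e^{-cN}$. The choices are independent of the dictionaries. Given distinct choices, all the bits are therefore independent Bernoulli$(p)$ variables. ∎

*Proof of (c).* Take $p=1/2$, and choose $\xi$ with $4\tau^2\xi\le\min\{\rho^2,2\tau^2-\eta^2\}$. Embed the cube by $\iota(v)=\tau(2v-\mathbf 1)/\sqrt N$, so that
$$\|\iota(v)\|=\tau,\qquad\|\iota(v)-\iota(v')\|^2=4\tau^2h(v,v').$$
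Draw a uniform label $j$, and let the input be $\iota(v)$ with $v\sim V_j$. On the event in property 2, this problem is admissible with the zero AE.

By property 3, the $m+n+1$ inputs, including the test point, are independent of all the labels up to total variation $e^{-cN}$. Every learner thus has average error at least $1/2-e^{-cN}$. Discarding the inadmissible dictionaries costs at most another $e^{-cN}$.

*Proof of (d).* Choose $\xi$ with $\rho_0^2:=\rho^2-4\tau^2\xi>0$ and $\eta^2\le2\tau^2+\rho^2-8\tau^2\xi$. Apply Lemma 6 with $p=1/2$, and the embedding $\iota$, in dimension $N-T\ge N/2$.

In the remaining $T$ coordinates, let $a_i=\rho_0e_i/\sqrt2$. These points are pairwise $\rho_0$ apart. Let $z_1,\dots,z_T$ form a grid of spacing $\rho/C$ in $[0,1]^k$. Encode $(a_i,\cdot)$ as $z_i$, and decode $z_i$ as $(a_i,0)$. By Kirszbraun's theorem, this extends to an AE with a $C$-Lipschitz decoder.

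Draw independent uniform labels $\sigma_1,\dots,\sigma_T$. To sample a point, choose each index $i\ge2$ with probability $1/(n+T)$, and choose $i=1$ otherwise. Output $(a_i,\iota(v))$ with $v\sim V_{\sigma_i}$ and label $\sigma_i$. The reconstruction error is exactly $\tau$.

The clusters are the label classes. On the event in property 2, their squared distance is at least $\rho_0^2+2\tau^2-4\tau^2\xi\ge\eta^2$. If two subsets of a cluster are $\rho$ apart, their projections onto $v$ are at $h$-distance at least $(\rho^2-\rho_0^2)/(4\tau^2)=\xi$. Projection cannot decrease their masses, and a point whose $v$ lies in neither projection belongs to neither subset. By property 1, each cluster is therefore $(\rho,1)$-expanding.

By property 3, we may replace all the sampled $v$ by independent noise, at a cost of $e^{-c(N-T)}$. A test point whose index is absent from the labeled sample is then misclassified with probability $1/2$. This gives average error at least
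$$\frac12\cdot\frac{T-1}{n+T}\Big(1-\frac1{n+T}\Big)^n\ge\frac{T-1}{2e(n+T)}.\tag7$$
Discard the inadmissible dictionaries as before, and halve $c$. ∎

The packing number in (a) is the true label complexity when the number of clusters is unrestricted.

**Corollary 7.** *Let $\eta^2=(2+\delta)\tau^2$ with $0<\delta\le1$. Let $\beta=0$ and $K\ge P_k(\eta)$, and let $N$ be large enough. For all $m$ and $n$, up to constants depending only on $k$,*
$$\mathcal R(m,n)\asymp\min\Big\{1,\frac{\delta^{-1}+(C/\tau)^k\Psi_k(\delta)}n\Big\}.$$

*Proof.* The upper bound is Theorem 5(a). For the lower bound, make each point of an extremal packing its own cluster, since point masses are expanding. Use the weights and random labels of (7), with $P_k(\eta)\ge2$ in place of $T$. Then apply Theorem 3. ∎

### 6.2 The Margin Loss

For binary inputs and outputs in $[0,1]^N$, Epstein and Meir introduced the loss
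$$l_\gamma(x,\hat x)=\frac1N\,\#\{j:|x[j]-\hat x[j]|>1/2-\gamma\}.$$
Let the good set now be $G=\{x:l_\gamma(x,f(x))\le r\}$, with $0<r,\gamma<1/2$. We measure distances, including $\rho$, by $h$, so the cluster-margin is $\Delta=\eta^2/N$. We write the decoder's Euclidean Lipschitz constant as $C=L\sqrt N$, matching the scale of the inputs.

Converting $l_\gamma$ into an $L_2$ error, as Epstein and Meir do, leads to the condition
$$\Delta>4\big(r+(1/2-\gamma)^2(1-r)\big).$$
The true threshold is less than half of this, and does not depend on $\gamma$.

**Theorem 8.** *(a) If $\Delta<2r(1-r)$, there is $c>0$ such that $\mathcal R(m,n)\ge1/2-2e^{-cN}$ for all large $N$ and $m+n+1\le e^{cN}$.*

*(b) Let $0<\delta\le1/2$ and*
$$P_*=\frac2\delta\left\lceil\frac{2L\sqrt k}{\gamma\sqrt\delta}\right\rceil^k.$$
*If $\Delta\ge2r(1-r)+\delta$, then $\mathcal R(m,n)\le\beta+P_*/(n+1)$. If $\Delta\ge2r(1-r)+\delta+\rho$, then (1) also holds with $P_*$ in place of $Q$.*

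*Proof.* For (a), choose $p<r$ and $\xi\le\min\{\rho,r-p\}$ with $2p(1-p)-\xi\ge\Delta$. The zero AE has $l_\gamma(x,0)=h(x,0)$. Apply the proof of Theorem 5(c) to $V_0,V_1$ directly, without the embedding.

For (b), put $\Delta'=2r(1-r)+\delta\le1$. The points $x_i$ of a comatching are at least $\Delta-\rho$ apart. By Theorem 2, it therefore suffices to show that $G$ contains at most $P_*$ points that are pairwise $\Delta'$ apart.

Divide the code space into $\lceil2L\sqrt k/(\gamma\sqrt\delta)\rceil^k$ cubes of diameter at most $\gamma\sqrt\delta/(2L)$. Fix a point $z$ in one cube, and round $dec(z)$ to a binary vector $x^*$.

Let $x\in G$ have its code in this cube. If $x[j]\ne x^*[j]$, then either $j$ is counted by $l_\gamma$, or $|f(x)[j]-dec(z)[j]|\ge\gamma$. By the Lipschitz bound, the second case occurs for at most $\delta N/4$ coordinates. Thus $h(x,x^*)\le r+\delta/4$.

We finish with Johnson's argument. Take $t$ such points, pairwise $\Delta'$ apart, and let $p_j$ be the fraction of them that differ from $x^*$ at coordinate $j$. The mean $\bar p$ of the $p_j$ is at most $r+\delta/4$. By concavity,
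$$(1-1/t)\Delta'\le\frac1N\sum_j2p_j(1-p_j)\le2\bar p(1-\bar p)\le2r(1-r)+\delta/2.$$
Hence $t\le2/\delta$. Summing over the cubes completes the proof. ∎

## 7 Conclusion

The requirement $\eta>2\tau$ of Epstein and Meir is optimal only for learners restricted to the code. For general learners, dimension-free learning begins at $\eta=\sqrt2\,\tau$. For expanding clusters, unlabeled data begin to improve the minimax rate at $\eta=\sqrt{2\tau^2+\rho^2}$. Above these thresholds, the existence of a good AE is enough, and the learner need not train one.

These are worst-case results, and residuals with additional structure can make learning possible below the thresholds. We have not treated equality at the thresholds, or shown that the coefficient of $1/m$ in Theorem 5(b) is optimal. For the margin loss, the exact position of the second threshold also remains open.
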